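# On the order at which Legendre LMI conditions become necessary for families of time-delay systems: a sharp square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bajodek, Seuret and Gouaisbaut proved that the linear matrix inequalities (LMI) built on $n$ Legendre polynomials certify every exponentially stable linear system with one constant delay, once $n$ is large. Their estimate of $n$ rests on an algebraic convergence rate. We show that an algebraic rate is unavoidable as soon as one functional has to serve two systems. Consider finitely many systems with the same delay $h$, whose coefficient matrices have norm at most $r$ and differ by at most $\delta\le 2r$. If a common quadratic functional certifies an $\mathcal L_2$ gain $\gamma$, then the LMI have a common solution at every order
$$n\ge 68h\big(r+\delta\sqrt{r\gamma}\big)+2\ln(r\gamma)+92,$$
whatever the dimension and the number of systems. Conversely, whenever $\delta\le r/2$ and $\delta\sqrt{r\gamma}\ge22r$, an explicit pair of three-state systems requires $n>h\delta\sqrt{r\gamma}/65$. With a smaller constant, this lower bound holds for every functional made of a weighted $\mathcal L_2$ term and a quadratic form in the present state and $n$ moments, with arbitrary piecewise $C^1$ kernels and weight. In that class, no other basis improves the worst-case rate of Legendre polynomials.

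*Key words:* Time-delay systems; Polytopic uncertainty; Converse Lyapunov theorems; LMI; Legendre polynomials; Lower bounds.

## 1 Introduction

The stability of one linear system with one constant delay can be decided in many ways. A major reason to prefer LMI derived from Lyapunov-Krasovskii functionals is that they are affine in the system matrices. When they hold at the vertices of a polytope with a common functional, they cover the whole polytope, even if the parameters vary in time. The Bessel-Legendre hierarchy [15] is a standard family of such conditions. Its order $n$ is the number of Legendre moments of the state that enter the functional.

Most converse results concern a single system. Peet and Bliman [9] showed that polynomial functionals are not conservative. Bajodek, Seuret and Gouaisbaut [1] showed that the Legendre LMI become necessary from an explicit order. That order contains a factor exponential in the delay, and the square of a norm that blows up at the stability boundary. They left open both sharper estimates and the use of other approximation methods.

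There are reasons to hope for an order that is only logarithmic in the stability margin. A positivity test on the Lyapunov matrix converges supergeometrically [2], and the Legendre-tau model realizes a Padé approximant [14]. For uncertain systems, converse theorems with general functionals are given in [4], and quadratic functionals for sector-bounded perturbations are constructed in [13]. To our knowledge, neither an upper nor a lower bound on the LMI order is available for polytopes.

This paper addresses two questions.

- If several systems share a quadratic functional, at which order do the Legendre LMI find one?
- Can this order be reduced, by a better analysis or by another choice of basis?

Let $r$ bound the coefficients, let $\delta$ bound their spread, and let $\gamma$ be the gain certified by the common functional, so that $1/\gamma$ is a stability margin. Theorem 1 shows that an order $O(1+hr+\ln(r\gamma)+h\delta\sqrt{r\gamma})$ suffices. For one system $\delta=0$, and the dependence on the margin is indeed logarithmic.

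Our main result is that the square-root term is really needed, already for two systems with three states (Theorem 2). It is still needed when the Legendre polynomials and the affine weight are replaced by arbitrary piecewise $C^1$ functions, even ones tuned to the systems (Theorem 3). This covers polynomial, exponential and spline moments as in [3], and piecewise polynomial kernels as in [10]. Since the bound concerns the functional itself, no sharper integral inequality can remove it. It does not cover kernels of infinite rank, or general terms in the derivative of the state.

The proofs borrow several known ideas. The upper bound uses a full-block multiplier in the spirit of [12], the Kalman-Yakubovich-Popov (KYP) lemma [11], and the interpretation of delay LMI as robustness tests [5, 16]. The example combines the skew coupling of adaptive control [8] with a cancellation between two delayed paths. The treatment of arbitrary kernels uses a dimension count of the kind introduced by Landau [7].

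Section 2 recalls the LMI. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 evaluates them on examples. Two technical proofs are given in the appendices.

*Notations:* The imaginary unit is $j$, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. We write $|a|_S^2=a^*Sa$. Every real quadratic form $q$ is extended to complex arguments by $q(a+jb)=q(a)+q(b)$. This extension is Hermitian and preserves inequalities between forms. The space of continuous, piecewise $C^1$ functions from $[-h,0]$ to $\mathbb R^{n_x}$ is denoted $\mathcal X$. Integrals without limits are taken over $[-h,0]$.

## 2 Sufficient LMI conditions for a family of time-delay systems

### 2.1 System data

Consider the systems
$$\dot x(t)=A_ix(t)+B_iCx(t-h)+d(t),\qquad i=1,\dots,m,\tag{1}$$
where $h>0$, $x(t)\in\mathbb R^{n_x}$, and $d$ is a disturbance. The matrix $C\in\mathbb R^{n_z\times n_x}$ is normalized by $CC^\top=I$, and $C=I$ is allowed. Set $D_i=[A_i\ \ B_i]$, and let $r,\delta$ satisfy
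$$|D_i|\le r,\qquad |D_i-D_1|\le\delta\le2r,\qquad i=1,\dots,m.\tag{2}$$
To a history $\varphi\in\mathcal X$ we associate
$$x=\varphi(0),\qquad z=Cx,\qquad w=C\varphi(-h),\qquad y=(x,w).$$

**Definition 1.** A quadratic form $\mathcal V$ on $\mathcal X$ is *differentiable* if the following holds. For every continuous, piecewise $C^1$ continuation $x(\cdot)$ of $\varphi$ to positive times, with $x_t=x(t+\cdot)$, the function $t\mapsto\mathcal V(x_t)$ has a right derivative at $0$ that depends only on $\varphi$ and $v=\dot x(0^+)$. This derivative is denoted $\dot{\mathcal V}(\varphi,v)$.

The continuation $x(t)=\varphi(0)+tv$ shows that $\dot{\mathcal V}$ is a pointwise limit of quadratic forms in $(\varphi,v)$. It is therefore a quadratic form. The continuation $x(t)=\mathrm e^{st}a$ gives
$$\dot{\mathcal V}(\varphi,sa)=2\,\mathrm{Re}(s)\,\mathcal V(\varphi)\qquad\text{for }\varphi(\theta)=\mathrm e^{s\theta}a.\tag{3}$$

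**Definition 2.** Family (1) is *quadratically stable with gain* $\gamma>0$ if there is a differentiable quadratic form $\mathcal V\ge0$ such that
$$\dot{\mathcal V}(\varphi,D_iy+d)\le\gamma^2|d|^2-|x|^2\qquad\text{for all }\varphi,\ d,\ i.\tag{4}$$

**Remark 1.** The gain only quantifies the usual notion of quadratic stability. Suppose that $\mathcal V\ge0$ is a bounded quadratic form on $\mathbb R^{n_x}\times\mathcal L_2$, with $\dot{\mathcal V}(\varphi,D_iy)\le-|x|^2$ for all $i$. Adding a small multiple of $\int(\theta+h)|\varphi|^2$ bounds the derivative by a negative multiple of $|x|^2+\int|\varphi|^2$. The term due to $d$ is bilinear and bounded, so a multiple of the new functional satisfies (4) for some $\gamma$. Definition 2 also allows functionals that involve $\varphi'$.

### 2.2 Legendre moments

Let $l_k$ be the Legendre polynomials on $[-h,0]$, with $l_k(0)=1$ and $l_k(-h)=(-1)^k$. For an order $n\ge1$, set $\zeta_k=\int l_kC\varphi$ and $\zeta=(\zeta_0,\dots,\zeta_{n-1})$. Define
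$$\psi=\frac1h\sum_{k<n}(2k+1)\,l_k\zeta_k,\qquad \|\zeta\|_R^2=\frac1{h^2}\sum_{k<n}(2k+1)|\zeta_k|_R^2=\frac1h\int|\psi|_R^2 .$$
Thus $\psi$ is the polynomial of degree less than $n$ with moments $\zeta$. The index $R$ is omitted when $R=I$.

An integration by parts gives the time derivative of the moments:
$$\dot\zeta_k=z-(-1)^kw-\int l_k'\psi .\tag{5}$$
We take (5) as the definition of a linear map $(z,w,\zeta)\mapsto\dot\zeta$. Since $l_{k+1}'-l_{k-1}'=\frac2h(2k+1)l_k$, it is equivalent to
$$\dot\zeta_{-1}:=z+w,\qquad\dot\zeta_0=z-w,\qquad\dot\zeta_{k+1}=\dot\zeta_{k-1}-\tfrac2h(2k+1)\zeta_k .\tag{6}$$
In particular, for given $z,w$ and $\omega\ne0$, the equation $\dot\zeta=j\omega\zeta$ has exactly one solution $\zeta$.

**Lemma 1.** *Let $\omega\in\mathbb R$, and let the complex vectors $z,w,\zeta$ satisfy $\dot\zeta=j\omega\zeta$.*

*(i) We have $|w-\mathrm e^{-j\omega h}z|\le\exp(\mathrm eh|\omega|-n)\,(|z|^2+\|\zeta\|^2)^{1/2}$.*

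*(ii) If $\omega\ge2n/h$, then $\|\zeta\|_R^2\le\frac12(|z|_R^2+|w|_R^2)$ for every $R\succ0$.*

*Proof.* See Appendix A. □

Thus $n$ moments reproduce the delay very accurately at frequencies well below $n/h$. Above $2n/h$, the inequality $\|\zeta\|_R\le|z|_R$, on which the LMI rely, holds for every $w$ with $|w|_R=|z|_R$.

### 2.3 Sufficient LMI conditions

Write $\xi=(x,\zeta)$ and $\dot\xi=(v,\dot\zeta)$. The functional used in [1] is
$$\mathcal V_n(\varphi)=\xi^\top P\xi+\int|C\varphi(\theta)|^2_{(\theta+h)R+S}\,\mathrm d\theta ,$$
with $P$ symmetric and $R,S\succ0$. Define
$$\begin{aligned}\Phi^+(\xi)&=\xi^\top P\xi+h\|\zeta\|_S^2,\\ \Phi^-(\xi,v,w)&=2\xi^\top P\dot\xi+|z|_S^2-|w|_S^2+h\big(|z|_R^2-\|\zeta\|_R^2\big).\end{aligned}$$
Orthogonality gives $\mathcal V_n\ge\Phi^+$ and
$$\dot{\mathcal V}_n(\varphi,v)=\Phi^-(\xi,v,w)-\int|C\varphi-\psi|_R^2 .\tag{7}$$
The *LMI of order $n$* ask for one triple $(P,R,S)$ such that
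$$\Phi^+\text{ is positive definite, and }(\xi,w)\mapsto\Phi^-(\xi,D_iy,w)\text{ is negative definite for all }i.\tag{8}$$
These are the conditions of [1, Theorem 2], imposed on each system. By (7) and Remark 1, they imply quadratic stability with some gain.

## 3 Necessity of the LMI conditions: an upper bound on the order

Throughout this section, family (1) satisfies (2) and is quadratically stable with gain $\gamma$. Set $g=r\gamma$ and
$$N^*=\big\lceil 68h(r+\delta\sqrt g)+2\ln g+92\big\rceil.\tag{9}$$
No regularity of the common functional is known, so we do not approximate it. The argument has four steps, one per subsection.

*Step 1.* Replace the functional by a finite-dimensional multiplier.

*Step 2.* Construct a weight that handles the high frequencies.

*Step 3.* Obtain an inequality valid at all frequencies.

*Step 4.* Recover (8) from the KYP lemma.

### 3.1 A finite-dimensional multiplier

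Introduce
$$E_i=D_i-D_1,\qquad Y_\omega a=(a,\mathrm e^{-j\omega h}Ca),\qquad\Delta_\omega=j\omega I-D_1Y_\omega .$$
Note that $|Y_\omega|\le\sqrt2$. We use the variable $u=v-D_1y$ in place of $v$.

**Lemma 2.** *There is a quadratic form $\Pi_0(y,u)$ such that, for all $i$, all $\omega\in\mathbb R$ and all $a\in\mathbb C^{n_x}$,*
$$\Pi_0(y,u)\le\gamma^2|u-E_iy|^2-|x|^2,\qquad\Pi_0(Y_\omega a,\Delta_\omega a)\ge0.\tag{10}$$

*Proof.* Let $\Pi_0(y,u)$ be the supremum of $\dot{\mathcal V}(\varphi,D_1y+u)$ over all $\varphi\in\mathcal X$ with boundary data $y$. The first inequality follows from (4), and the second from (3) with $s=j\omega$.

It remains to see that $\Pi_0$ is quadratic. Write $\varphi=\varphi_y+\phi$, where $\varphi_y$ depends linearly on $y$ and $\phi$ has zero boundary data. Then
$$\dot{\mathcal V}(\varphi,D_1y+u)=q(y,u)+2b(y,u;\phi)-\|\phi\|_*^2 ,$$
where $q$ is quadratic, $b$ is bilinear, and $\|\phi\|_*^2=-\dot{\mathcal V}(\phi,0)\ge0$ by (4). The supremum is finite, so $b(y,u;\cdot)$ is bounded for the Hilbert seminorm $\|\cdot\|_*$. Hence $\Pi_0$ equals $q$ plus the squared dual norm of $b(y,u;\cdot)$, which is quadratic in $(y,u)$. □

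Taking $i=1$ in (10), and then $\omega=0$, gives
$$|\Delta_\omega^{-1}|\le\gamma,\qquad 2g^2\ge1.\tag{11}$$
Set $\lambda=1+\delta^2\gamma^2$, so that $\lambda\le6g^2$. We regularize $\Pi_0$ by the classical sup-convolution
$$\Pi_k(y,u)=\max_{\hat y}\big[\Pi_0(\hat y,u)-k\lambda|\hat y-y|^2\big],\qquad k=1,2.$$
Since $\Pi_0(\cdot,0)\le0$, the maximized function is strictly concave. So $\Pi_1$ and $\Pi_2$ are quadratic forms, and $\Pi_k(\cdot,0)\le0$. Moreover,
$$\Pi_1(y,E_iy)\le\max_{\hat y}\big[-|\hat x|^2-|\hat y-y|^2\big]=-\tfrac12|x|^2,\tag{12}$$
$$\Pi_1(y,u)\ge\Pi_2(\hat y,u)-2\lambda|\hat y-y|^2\qquad\text{for all }\hat y.\tag{13}$$
Here (12) follows from (10), and (13) from $|a+b|^2\le2|a|^2+2|b|^2$.

### 3.2 Construction of a weight for the high frequencies

Define
$$\Omega_0=5(r+\delta\sqrt g),\qquad\Omega_1=\Omega_0+\frac{2\pi}h,\qquad\Omega=5\Omega_1,\qquad\alpha=\frac{20\lambda r^2}{\Omega_0^4}.$$
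With $t=\delta\sqrt g$, (11) gives $\lambda r^2\delta^2=r^2t^2/g+t^4\le(r+t)^4$. Hence
$$2\alpha\delta^2\le\tfrac18 .\tag{14}$$

**Lemma 3.** *There is a real matrix $S_0$, with $0\preceq S_0\preceq13g^2I$, such that*
$$\Pi_1(y,u)+2\alpha|u|^2>|z|_{S_0}^2-|w|_{S_0}^2$$
*for every nonzero complex $(y,u)$ that satisfies $x=j\sigma(D_1y+u)$ for some real $\sigma$ with $|\sigma|\le1/\Omega$.*

*Proof.* Write
$$\Gamma(x,w,u):=\Pi_2(y,u)+\alpha|u|^2=|u|_Q^2+2\,\mathrm{Re}\,u^*(L_1x+L_2w)-H(x,w).$$
The form $H$ is nonnegative, so $\Gamma$ is concave in $y$ for fixed $u$.

(a) *Comparison with an integrator.* Let $|\omega|\ge\Omega_0$, $u\ne0$ and $a=\Delta_\omega^{-1}u$. From $j\omega a=u+D_1Y_\omega a$ and $|\omega|\ge5r$ we obtain
$$|a|\le\frac{3|u|}{2|\omega|},\qquad\Big|Y_\omega a-Y_\omega\frac u{j\omega}\Big|\le\frac{2r|a|}{|\omega|}\le\frac{3r|u|}{\omega^2}.$$
By (10) and the definition of $\Pi_2$,
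$$\Gamma\Big(Y_\omega\frac u{j\omega},u\Big)\ge\Big(\alpha-\frac{18\lambda r^2}{\Omega_0^4}\Big)|u|^2>0 .$$

(b) *Separation of phase and frequency.* Every $\beta\in\mathbb C$ with $|\beta|=1$ equals $\mathrm e^{-j\omega h}$ for some $\omega\in[\Omega_0,\Omega_1]$, and also for some $\omega\in[-\Omega_1,-\Omega_0]$. By (a) and concavity,
$$\Gamma(j\sigma u,j\sigma\beta Cu,u)>0\qquad\text{for }u\ne0,\ |\sigma|\le1/\Omega_1,\ |\beta|=1.$$
Average this inequality over $(\sigma,\pm\beta)$, or over $\pm(\sigma,\beta)$. Concavity gives, in the same range,
$$\Gamma(j\sigma u,0,u)>0,\qquad\Gamma(0,\beta Cu/\Omega_1,u)>0.\tag{15}$$
In particular $Q\succ0$. Choosing the worst $\beta$ yields
$$\frac2{\Omega_1}|u^*L_2Cu|+\frac1{\Omega_1^2}H(0,Cu)\le|u|_Q^2 .$$
The norm of $Q^{-1/2}L_2CQ^{-1/2}$ is at most twice its numerical radius. Therefore, for all $u,b\in\mathbb C^{n_x}$,
$$|u^*L_2Cb|\le\Omega_1|u|_Q|b|_Q,\qquad H(0,Cb)\le\Omega_1^2|b|_Q^2.\tag{16}$$

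(c) *A weight for the integrator.* Let $\hat x=j\sigma u$ with $|\sigma|\le1/\Omega$. For any $b$, concavity, (15) and (16) give
$$\begin{aligned}\Gamma(\hat x,Cb,u)&\ge\tfrac12\Gamma(2\hat x,0,u)+\tfrac12\Gamma(0,2Cb,u)\\&\ge\tfrac12|u|_Q^2-2\Omega_1|u|_Q|b|_Q-2\Omega_1^2|b|_Q^2\\&\ge\tfrac14|u|_Q^2-6\Omega_1^2|b|_Q^2\ \ge\ 6\Omega_1^2\big(|\hat x|_Q^2-|b|_Q^2\big).\end{aligned}$$

(d) *Return to the system.* Define a real matrix $S_1$, with $0\preceq S_1\preceq2\lambda I$, by
$$|w|_{S_1}^2=\min_b\big[6\Omega_1^2|b|_Q^2+2\lambda|w-Cb|^2\big].$$
Take $(y,u)$ as in the statement, and put $\hat x=j\sigma u$. Then
$$|x-\hat x|\le r|y|/\Omega,\qquad|z|_{S_1}^2\le6\Omega_1^2|\hat x|_Q^2+2\lambda|x-\hat x|^2 .$$
Apply (13) with $\hat y=(\hat x,Cb)$, where $b$ is the minimizer for $w$, and then (c). With $\kappa=4\lambda r^2/\Omega^2$, this gives
$$\Pi_1(y,u)+\alpha|u|^2\ge|z|_{S_1}^2-|w|_{S_1}^2-\kappa|y|^2 .$$
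Set $S_0=S_1+2\kappa I$. Since $\Omega\ge25r$, we have $S_0\preceq13g^2I$ and $4|x|^2\le8|u|^2/\Omega^2+\frac12|y|^2$. It follows that
$$\Pi_1(y,u)+\alpha|u|^2-|z|_{S_0}^2+|w|_{S_0}^2\ge\kappa\big(|y|^2-4|x|^2\big)\ge\frac\kappa2|y|^2-\frac{8\kappa}{\Omega^2}|u|^2 .$$
Finally, $8\kappa/\Omega^2=32\lambda r^2/\Omega^4<\alpha$. □

### 3.3 An inequality at all frequencies

With $u=v-D_1y$, define
$$\Theta(\xi,v,w)=\Pi_1(y,u)+2\alpha|u|^2-|z|_{S_0}^2+|w|_{S_0}^2+\tfrac1{16}\big(|x|^2+\|\zeta\|^2\big).$$

**Lemma 4.** *Let $n\ge N^*$. Then $\Theta>0$ at every nonzero complex $(\xi,v,w)$ such that either $\xi=0$, or $\dot\xi=j\omega\xi$ for some real $\omega$.*

*Proof.* Suppose first that $\xi=0$ or $|\omega|\ge\Omega$. If $(y,u)\ne0$, apply Lemma 3 with $\sigma=0$ or $\sigma=-1/\omega$. If $(y,u)=0$, then $\zeta\ne0$ and $\Theta=\|\zeta\|^2/16>0$.

Now let $\xi\ne0$ and $|\omega|<\Omega$. Put $K^2=|x|^2+\|\zeta\|^2$ and $\tilde w=w-\mathrm e^{-j\omega h}z$. Since $25\mathrm e<68$ and $10\pi\mathrm e+\ln500<92$, we have $n\ge\mathrm eh\Omega+\ln(500g^2)$. Lemma 1(i) then gives $g^2|\tilde w|\le K/500$.

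Let $a=\Delta_\omega^{-1}u$. As $u=\Delta_\omega x-B_1\tilde w$, (11) gives $|a-x|\le g|\tilde w|$, and hence
$$|Y_\omega a-y|\le(\sqrt2g+1)|\tilde w|\le2\sqrt2\,g|\tilde w|.$$
By (10), $\Pi_1(y,u)\ge-8\lambda g^2|\tilde w|^2\ge-48g^4|\tilde w|^2$. Also, $|w|_{S_0}^2-|z|_{S_0}^2\ge-26g^2K|\tilde w|$. Thus
$$\Theta\ge\Big(\frac1{16}-\frac{48}{500^2}-\frac{26}{500}\Big)K^2>0.\qquad\square$$

### 3.4 Necessary LMI conditions

We use the strict part of the KYP lemma [11, Theorem 1], in the following form.

**Lemma 5.** *Let $\dot\xi=\mathbf A\xi+\mathbf B\mathbf u$ be real and controllable, and let $\Theta(\xi,\mathbf u)$ be a real quadratic form. Assume that $\Theta>0$ at every nonzero complex $(\xi,\mathbf u)$ such that $\xi=0$, or $\dot\xi=j\omega\xi$ for some real $\omega$. Then $\Theta-2\xi^\top P\dot\xi$ is positive definite for some real symmetric $P$.*

In [11], $\mathbf A$ is assumed to have no imaginary eigenvalue. A preliminary state feedback ensures this and changes neither the hypothesis nor the conclusion.

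**Theorem 1.** *If family (1) satisfies (2) and is quadratically stable with gain $\gamma$, then LMI (8) are feasible at every order $n\ge N^*$, where $N^*$ is given by (9).*

*Proof.* The system $\dot\xi=(v,\dot\zeta)$ with input $(v,w)$ is controllable. Indeed, a left eigenvector that annihilates the input matrix has zero $x$-component. By (5), its $\zeta$-component defines a polynomial $f$ with $f(-h)=0$ and $f'=-sf$ for some $s\in\mathbb C$, which forces $f=0$.

Lemmas 4 and 5 thus provide $P$. Substitute $v=D_iy$ and use (12) and (14). For $(\xi,w)\ne0$ we obtain
$$2\xi^\top P\dot\xi+|z|_{S_0}^2-|w|_{S_0}^2-\tfrac1{16}\|\zeta\|^2<-\tfrac5{16}|x|^2+\tfrac18|w|^2 .$$
Choose $R=I/(16h)$ and $S=S_0+\tau I$. Since $|z|\le|x|$,
$$\Phi^-(\xi,D_iy,w)<(\tau-\tfrac14)|x|^2+(\tfrac18-\tau)|w|^2 .$$
So the second condition in (8) holds for both $\tau=1/8$ and $\tau=1/4$.

It remains to prove positivity. By (3), (4) and $\mathcal V\ge0$, the first system has no characteristic root with $\mathrm{Re}\,s\ge0$. It is therefore exponentially stable [6].

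Given $\xi\ne0$, consider its solution with $d=0$, from the initial function $\varphi=C^\top\psi$ on $[-h,0)$ and $\varphi(0)=x$. Take $\tau=1/8$ in $\mathcal V_n$. Along this solution $\mathcal V_n(x_t)$ is continuous, piecewise $C^1$, and tends to zero. By (7), its derivative is at most a negative multiple of $|\xi(t)|^2$. Since $\xi(t)$ is continuous, $\mathcal V_n(\varphi)>0$. Finally, $(\theta+h)R+S_0+\frac18I\preceq S_0+\frac14I$. Hence the form $\Phi^+$ with $\tau=1/4$ satisfies $\Phi^+(\xi)\ge\mathcal V_n(\varphi)>0$. □

**Remark 2.** The proof uses only (10) and the stability of the first system. For a single exponentially stable system, one may therefore take $\delta=0$, any $\gamma\ge\sup_\omega|\Delta_\omega^{-1}|$, and $\Pi_0=\gamma^2|u|^2-|x|^2$.

## 4 Necessity of the LMI conditions: a lower bound on the order

We now show that the term $h\delta\sqrt{r\gamma}$ in (9) cannot be improved.

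*Step 1.* Exhibit a pair of systems with a common functional.

*Step 2.* Show that one special history limits what a functional can certify.

*Step 3.* Construct that history for Legendre moments.

*Step 4.* Construct it for arbitrary moments and weights.

### 4.1 A pair of systems

Let $c=3/4$, $0<\varepsilon\le1$ and $\mu>0$. Consider
$$\begin{aligned}\dot x_1(t)&=-x_1(t)-c\,x_1(t-h)+\rho\,x_3(t),\\ \dot x_2(t)&=x_1(t)-x_2(t),\\ \dot x_3(t)&=-\varepsilon x_3(t)-\rho\big(x_1(t)+c\,x_2(t-h)\big),\end{aligned}\qquad\rho=\pm\mu.\tag{17}$$
This is of the form (1), with either $C=[I_2\ \ 0]$ or $C=I_3$. The right-hand side is denoted $F_\rho(x_t)$. The first two equations have the passive transfer function $1/(s+1)$ from $\rho x_3$ to $x_1(t)+cx_2(t-h)$, which explains the next lemma.

**Lemma 6.** *For all $h,\mu>0$, the pair (17) is quadratically stable with gain $20/\varepsilon$. The same functional works for every real $\rho$.*

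*Proof.* Put $\eta=x_1+cw_2$, $q=\varphi_2'+\varphi_2-\varphi_1$ and $q_h=q(-h^+)$. Define
$$\mathcal W_0=\eta^2+x_3^2+2\int q^2,\qquad\mathcal W_1=x_2^2+\int\varphi_2^2 .$$
For $v=F_\rho(\varphi)+d$ we have $\dot\eta=-\eta+\rho x_3+d_1+cq_h$, and the derivative of $\int q^2$ is $d_2^2-q_h^2$. The terms in $\rho$ cancel in $\dot{\mathcal W}_0$, and Young's inequality gives
$$\dot{\mathcal W}_0\le-\eta^2-\varepsilon x_3^2+2d_1^2+2d_2^2+d_3^2/\varepsilon .$$
Since $v_2=-x_2-cw_2+\eta+d_2$ and $x_1^2\le2\eta^2+2w_2^2$, we also have
$$8\dot{\mathcal W}_1\le-x_2^2-2w_2^2+128(\eta^2+d_2^2)\le-x_1^2-x_2^2+130\eta^2+128d_2^2 .$$
Hence $\mathcal W=130\mathcal W_0+8\mathcal W_1$ satisfies
$$\dot{\mathcal W}\le-x_1^2-x_2^2-130\varepsilon x_3^2+260d_1^2+388d_2^2+130d_3^2/\varepsilon .\tag{18}$$
So $\mathcal W/\varepsilon$ satisfies (4) with $\gamma=20/\varepsilon$. □

### 4.2 An obstruction

The lower bounds do not use positivity of the functional. They use only the decrease condition, normalized as
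$$\dot{\mathcal V}(\varphi,F_\rho(\varphi))\le-|\varphi(0)|^2\qquad\text{for all }\varphi\in\mathcal X,\ \rho=\pm\mu.\tag{19}$$
For $\omega\ge1$ and $s=1+j\omega$, define
$$a_\omega=(s,1,0),\qquad b_\omega=-\frac s{\bar s}\,\overline{a_\omega}=\Big(-s,-\frac s{\bar s},0\Big).$$
A true oscillation with present value $a_\omega$ has delayed value $\mathrm e^{-j\omega h}a_\omega$. In $b_\omega$, the phase lag between the first two components is reversed. No real quadratic form detects this reversal:
$$b_\omega^*Xb_\omega=a_\omega^*Xa_\omega\qquad\text{for every real symmetric }X.\tag{20}$$

**Lemma 7.** *Let $\mathcal V$ be a differentiable quadratic form that satisfies (19) and $\dot{\mathcal V}(0,v)\ge0$ for all $v$. Suppose that, for some $\omega\ge1$, a complex history $\varphi$ satisfies*
$$\varphi(0)=a_\omega,\qquad\varphi(-h)=b_\omega,\qquad\dot{\mathcal V}(\varphi,j\omega a_\omega)>-1 .$$
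*Then $\varepsilon>\mu^2/(2\omega^2+3)$.*

*Proof.* Let $\mathbf e$ denote both the vector $(0,0,1)$ and the constant history with that value. By (3), $\dot{\mathcal V}(\mathbf e,0)=0$. Hence, for complex scalars $p,q$,
$$\dot{\mathcal V}(p\mathbf e,q\mathbf e)=2k_1\mathrm{Re}(\bar pq)+k_2|q|^2,\qquad k_2\ge0 .$$
We have $F_{\pm\mu}(\mathbf e)=(\pm\mu,0,-\varepsilon)$, and $\dot{\mathcal V}$ is convex in $v$. So (19) gives $\dot{\mathcal V}(\mathbf e,-\varepsilon\mathbf e)<0$, and therefore $k_1>0$.

Put $u=s(s-c)$, $\eta=s-cs/\bar s$ and $\varphi_\pm=\varphi\pm(u/\mu)\mathbf e$. Substitution in (17) gives
$$F_{\pm\mu}(\varphi_\pm)=j\omega a_\omega\mp\Big(\mu\eta+\frac{\varepsilon u}\mu\Big)\mathbf e .$$
Apply (19) to $\varphi_+$ with $\rho=\mu$, and to $\varphi_-$ with $\rho=-\mu$. Averaging and using the parallelogram law, we get
$$\dot{\mathcal V}(\varphi,j\omega a_\omega)-2k_1\Big(\mathrm{Re}(\bar u\eta)+\frac{\varepsilon|u|^2}{\mu^2}\Big)\le-1 .$$
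The bracket is therefore positive. Now $\bar u\eta=s(\bar s-c)^2$ has real part $\frac1{16}-\frac12\omega^2$, and $|u|^2=(1+\omega^2)(\frac1{16}+\omega^2)$. Hence
$$\frac\varepsilon{\mu^2}>\frac{8\omega^2-1}{(1+\omega^2)(1+16\omega^2)}\ge\frac1{2\omega^2+3}.$$
The last inequality is equivalent to $5\omega^2\ge4$. □

### 4.3 Lower bound for the Legendre LMI

**Theorem 2.** *Let $\varepsilon\le\mu^2/5$. If LMI (8) of order $n$ are feasible for the pair (17), then*
$$n>h\sqrt{\frac{\mu^2/\varepsilon-3}8}.\tag{21}$$

*Proof.* Scale $(P,R,S)$ so that $\mathcal V_n$ satisfies (19), and note that $\dot{\mathcal V}_n(0,v)=0$. Take
$$\omega=\max(1,2n/h),\qquad x=a_\omega,\qquad v=j\omega x,\qquad w=Cb_\omega,$$
and let $\zeta$ solve $\dot\zeta=j\omega\zeta$. Then $\mathrm{Re}\,\xi^*P\dot\xi=0$. By (20) and Lemma 1(ii),
$$\Phi^-(\xi,v,w)=h\big(|z|_R^2-\|\zeta\|_R^2\big)\ge0 .$$
Approximate $C^\top\psi$ in $\mathcal L_2$ by histories with end values $a_\omega$ and $b_\omega$. By (7), $\dot{\mathcal V}_n(\varphi,v)$ tends to $\Phi^-(\xi,v,w)$, so Lemma 7 applies. It gives $2\omega^2+3>\mu^2/\varepsilon\ge5$. Thus $\omega>1$, so $\omega=2n/h$, and (21) follows. □

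For fixed $h$ and $\varepsilon$, the range of $\rho$ certified at order $n$ thus grows at most linearly in $n$, although one quadratic functional covers all real $\rho$.

**Remark 3.** Bound (21), with $n+1$ in place of $n$, also holds for the functional of [15],
$$\xi^\top P\xi+\int|\varphi|_S^2+\int(\theta+h)|\varphi'|_R^2,\qquad C=I,\quad R\succ0 .$$
Take $\omega=\max(1,2(n+1)/h)$, and solve $\dot\zeta=j\omega\zeta$ at order $n+1$ with $z=a_\omega$ and $w=b_\omega$. Define $\varphi$ by $\varphi(0)=a_\omega$ and $\varphi'=j\omega\psi$. By (6), $\varphi(-h)=b_\omega$ and the first $n$ moments of $\varphi$ are $\zeta_0,\dots,\zeta_{n-1}$. The derivative of the functional at $(\varphi,j\omega a_\omega)$ is then $h\omega^2(|z|_R^2-\|\zeta\|_R^2)\ge0$, and Lemma 7 applies.

### 4.4 Lower bound for arbitrary kernels and weights

Let $f_1,\dots,f_n$ be real scalar functions on $[-h,0]$, and let $M$ be a real symmetric matrix function. All are assumed piecewise $C^1$, with jumps allowed. For any real symmetric $P$, consider
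$$\mathcal V(\varphi)=\xi_f^\top P\xi_f+\int\varphi^\top M\varphi,\qquad\xi_f=\Big(\varphi(0),\int f_1\varphi,\dots,\int f_n\varphi\Big).\tag{22}$$
Its derivative is
$$\dot{\mathcal V}(\varphi,v)=2\xi_f^\top P\Big(v,\int f_1\varphi',\dots,\int f_n\varphi'\Big)+2\int\varphi^\top M\varphi' .\tag{23}$$

The history we construct is an oscillation that fades to zero at $\theta=-h/2$ and reappears with its phase lag reversed. The next lemma shows that, at most frequencies, the moments do not notice the fading.

**Lemma 8.** *Let $f_1,\dots,f_n$ and $G$ be real and piecewise continuous on $[0,2]$, with $G$ nonnegative and nondecreasing. For every real $\nu$ outside a set of measure at most $3632\,n$, there is a continuous, piecewise $C^1$ function $\chi:[0,2]\to\mathbb C$ such that $\chi(0)=0$, $\chi(2)=1$ and*
$$\int_0^2f_k(t)\,\mathrm e^{j\nu t}\chi'(t)\,\mathrm dt=0\quad(1\le k\le n),\qquad\int_0^2\tilde G\,(|\chi|^2)'\,\mathrm dt\ge0$$
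*for every measurable $\tilde G$ with $G\le\tilde G\le4G$.*

*Proof.* See Appendix B. □

**Theorem 3.** *Let $\varepsilon\le\mu^2/11$. If a functional of the form (22) satisfies (19), then*
$$n>10^{-5}\,h\mu/\sqrt\varepsilon .$$
*The kernels, the weight and $P$ may all depend on $h$, $\mu$ and $\varepsilon$.*

*Proof.* We first show that $M$ is nondecreasing. Apply (19) to $\varphi=\mathrm e^{j\nu\theta}\chi(\theta)a$, where $a$ is a real vector and $\chi$ is real, smooth and zero at both ends. Then $F_\rho(\varphi)=0$. Integration by parts gives $\int f_k\varphi=O(1/\nu)$ and $\int f_k\varphi'=O(1)$. Letting $\nu\to\infty$ in (23), we obtain
$$\int(a^\top Ma)(\chi^2)'\le0.$$
Let $\chi$ rise from $0$ to $1$ near a continuity point $\theta_1$ of $M$, and return to $0$ near a continuity point $\theta_2>\theta_1$. In the limit, $M(\theta_1)\preceq M(\theta_2)$. After modification at finitely many points, $M$ is therefore nondecreasing.

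Set $\omega_0=\max(1,3\cdot10^4\,n/h)$. Parametrize the two halves of $[-h,0]$ by $\theta_\pm(t)=-h/2\pm ht/4$, with $t\in[0,2]$, and define
$$G_\pm^\omega(t)=\pm\,a_\omega^*\big(M(\theta_\pm(t))-M(-h/2)\big)a_\omega .$$
These functions are nonnegative and nondecreasing. Since $a_\omega=(1,1,0)+j\omega(1,0,0)$ and $M$ is real,
$$G_\pm^{\omega_0}\le G_\pm^\omega\le4G_\pm^{\omega_0}\qquad\text{for }\omega\in[\omega_0,2\omega_0].$$

Apply Lemma 8 on each half, with kernels $f_k\circ\theta_\pm$, $G=G_\pm^{\omega_0}$ and $\nu=\pm\omega h/4$. The excluded values of $\omega$ have total measure at most $8\cdot3632\,n/h<\omega_0$. So some $\omega\in[\omega_0,2\omega_0]$ admits both functions $\chi_+$ and $\chi_-$. Define
$$\varphi(\theta)=\begin{cases}\mathrm e^{j\omega\theta}\chi_+(t)\,a_\omega,&\theta=\theta_+(t),\\ \mathrm e^{j\omega(\theta+h)}\chi_-(t)\,b_\omega,&\theta=\theta_-(t).\end{cases}$$
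This history is continuous, has the end values required in Lemma 7, and satisfies $\int f_k\varphi'=j\omega\int f_k\varphi$ for all $k$.

The first term of (23) therefore vanishes at $v=j\omega a_\omega$. By (20), subtracting the constant $M(-h/2)$ from $M$ does not change the second term. Using (20) once more on the left half,
$$\dot{\mathcal V}(\varphi,j\omega a_\omega)=\int_0^2G_+^\omega\,(|\chi_+|^2)'\,\mathrm dt+\int_0^2G_-^\omega\,(|\chi_-|^2)'\,\mathrm dt\ge0 .$$
Since $\dot{\mathcal V}(0,v)=0$, Lemma 7 gives $11\omega_0^2\ge2\omega^2+3>\mu^2/\varepsilon\ge11$. Thus $\omega_0>1$, so $3\cdot10^4\,n/h>\mu/\sqrt{11\varepsilon}$. The claim follows from $3\sqrt{11}<10$. □

We can now compare the bounds in the parameters of Theorem 1.

**Corollary 1.** *Let $h,r,\delta,\gamma>0$ satisfy $\delta\le r/2$ and $\delta\sqrt{r\gamma}\ge22r$. There is a pair of three-state systems, satisfying (2) and quadratically stable with gain $\gamma$, such that:*

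*(i) LMI (8) are infeasible at every order $n\le h\delta\sqrt{r\gamma}/65$;*

*(ii) no functional (22) with $n\le5\cdot10^{-7}h\delta\sqrt{r\gamma}$ satisfies $\dot{\mathcal V}(\varphi,D_iy)\le-|x|^2$ for both systems.*

*If moreover $h\delta\ge1$, then $N^*\le75\,h\delta\sqrt{r\gamma}$, so that (9) is optimal up to an absolute constant.*

*Proof.* A rescaling of time preserves $h\delta$, $r\gamma$, $\delta/r$ and both feasibility questions. We may therefore assume $r=3$. Take (17) with $\mu=2\delta/5\le1$ and $\varepsilon=20/\gamma$. Then
$$\mu^2/\varepsilon=\delta^2r\gamma/375\ge11,$$
so $\varepsilon\le1$. Both matrices $D_i$ have Frobenius norm less than $3$, and $|D_2-D_1|=2\mu\sqrt{1+c^2}=\delta$. Lemma 6 gives the gain.

The right-hand side of (21) is at least $h\mu/\sqrt{11\varepsilon}=h\delta\sqrt{r\gamma}/\sqrt{4125}$, which proves (i). Theorem 3 gives (ii). The last claim follows from $r\le\delta\sqrt g/22$, $2\ln g\le1.5\sqrt g$ and $\sqrt g\ge44$. □

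**Remark 4.** The exact cancellation in (17) is not essential. Replace $c$ by $c+c'$ in the first equation only, with $0\le c'\le0.03$. This replaces $d_1$ by $d_1-c'w_1$ in (18), so a multiple of $\mathcal W+\frac12\int\varphi_1^2$ still certifies a gain $O(1/\varepsilon)$. In Lemma 7, $u$ becomes $s(s-c-c')$, which decreases both $|u|$ and $\mathrm{Re}(\bar u\eta)$. Theorems 2 and 3 thus hold unchanged.

## 5 Numerical results

The values below are evaluations of the proved bounds. They do not come from a semidefinite solver.

**Example 1.** Consider $\dot x(t)=x(t)-2x(t-0.5)$, the first example of [1]. With $t=\omega/2$,
$$|\Delta_\omega|^2=(2\cos t-1)^2+4(t-\sin t)^2 .$$
The first term exceeds $0.04$ for $|t|\le0.9$, and the second does for $|t|\ge0.9$. Remark 2 applies with $r=\sqrt5$ and $\gamma=5$, and gives $N^*=173$. The estimate reported in [1] is about $10^8$. The true order is $1$, so the constants in (9) remain pessimistic.

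**Example 2.** Consider (17) with $h=\mu=1$, and take $r=3$ and $\gamma=20/\varepsilon$. We use $\delta=5/2$ for the pair, and $\delta=0$ for one system with a fixed $\rho\in[-1,1]$.

| $\varepsilon$ | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ | $10^{-10}$ |
|---|---|---|---|---|
| One system: sufficient order (9) | 323 | 332 | 342 | 351 |
| The pair: necessary order (21) | 36 | 354 | 3536 | 35356 |
| The pair: sufficient order (9), rounded up | $1.4\cdot10^5$ | $1.4\cdot10^6$ | $1.4\cdot10^7$ | $1.4\cdot10^8$ |

Each system of the segment is certified at an order $O(\ln(1/\varepsilon))$, whereas the least order for the pair is $\Theta(\varepsilon^{-1/2})$. Equivalently, the infimum of the values of $\varepsilon$ certified for the pair at order $n$ is $\Theta(n^{-2})$.

## 6 Conclusions

The necessity theorem of [1] extends to every quadratically stable finite family with one common constant delay. The required order is linear in the delay and, for given $r$, $\delta$ and $\gamma$, independent of the dimension. Its dependence on the gain can be made logarithmic for one system. For two systems, the worst-case dependence is exactly a square root, and no choice of kernels, weight or integral inequality within the class (22) improves it.

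The constants have not been optimized, and only the square-root term of (9) has been shown to be sharp. The functional of Lemma 6 lies outside the class (22), since it couples $\varphi$ with $\varphi'$. Whether hierarchies with such terms avoid algebraic convergence for all families remains open.

## Appendix A. Proof of Lemma 1

(i) By (5) and linearity, every complex polynomial $f$ of degree less than $n$ satisfies
$$f(0)z-f(-h)w=\int(f'+j\omega f)\psi .$$
Take $f(\theta)=\sum_{k<n}(-j\omega(\theta+h))^k/k!$ and set $\tau=(h|\omega|)^n/n!$. Then
$$f(-h)=1,\qquad|f(0)-\mathrm e^{-j\omega h}|\le\tau,\qquad|f'+j\omega f|=\frac{|\omega|^n(\theta+h)^{n-1}}{(n-1)!}.$$
The Cauchy-Schwarz inequality gives
$$|w-\mathrm e^{-j\omega h}z|\le\tau|z|+\frac{n\tau}{\sqrt{2n-1}}\|\zeta\|\le\tau\sqrt{n+1}\,\big(|z|^2+\|\zeta\|^2\big)^{1/2}.$$
To conclude, use $n!\ge\sqrt{n+1}\,(n/\mathrm e)^n$, and $(t/n)^n\le\mathrm e^{t-n}$ with $t=\mathrm eh|\omega|$.

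(ii) The argument is a Christoffel-Darboux summation. Put $\nu=\omega h/2$ and
$$Z_{-1}=R^{1/2}(z+w),\qquad Z_0=R^{1/2}(z-w),\qquad Z_{k+1}=Z_{k-1}+j\frac{2k+1}\nu Z_k .$$
By (6), $Z_k=j\omega R^{1/2}\zeta_k$ for $0\le k<n$. Let
$$J_k=\mathrm{Re}(jZ_{k-1}^*Z_k),\qquad T_k=|Z_{k-1}|^2+|Z_k|^2+\frac{2k}\nu J_k .$$
With $\beta=(2k+1)/\nu$, the recurrence gives
$$|Z_{k+1}|^2=|Z_{k-1}|^2+2\beta J_k+\beta^2|Z_k|^2,\qquad J_{k+1}=-J_k-\beta|Z_k|^2 .$$
Hence $T_k-T_{k+1}=(2k+1)|Z_k|^2/\nu^2$. Summing over $k<n$ yields
$$4\|\zeta\|_R^2=T_0-T_n=2\big(|z|_R^2+|w|_R^2\big)-T_n .$$
If $n\le\nu$, then $T_n\ge(|Z_{n-1}|-|Z_n|)^2\ge0$. □

## Appendix B. Proof of Lemma 8

Let $G_1=G(1)$. Define $\kappa=1$ on $[0,1]$. On $(1,2]$, define $\kappa=G_1/G$ if $G_1>0$, and $\kappa=0$ otherwise. Then $0\le\kappa\le1$, and
$$0\le\tilde G\kappa\le4G_1\ \text{ on }[0,2],\qquad\tilde G\kappa\ge G_1\ \text{ on }(1,2].\tag{24}$$

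Let $p_\nu$ be the orthogonal projection, in $\mathcal L_2(0,2)$, of the constant $1$ onto the complex span of the functions $\mathrm e^{-j\nu t}\kappa f_k$. If $(e_l)$ is a real orthonormal basis of the span of the $\kappa f_k$, then
$$\|p_\nu\|^2=\sum_l\Big|\int_0^2e_l(t)\,\mathrm e^{j\nu t}\,\mathrm dt\Big|^2 .$$
By Plancherel's theorem, $\int_{\mathbb R}\|p_\nu\|^2\,\mathrm d\nu\le2\pi n$. So $\|p_\nu\|^2\le1/578$ outside a set of measure at most $1156\pi n\le3632\,n$. For such $\nu$,
$$\int_0^2|p_\nu|\le\sqrt2\,\|p_\nu\|\le\sigma:=\tfrac1{17}.$$

Define $\chi(t)=\int_0^t\kappa(1-p_\nu)$ and $\chi_0(t)=\int_0^t\kappa$. The $n$ moment conditions hold by the definition of $p_\nu$. Moreover $|\chi-\chi_0|\le\sigma$ and $0\le\chi_0\le2$ on $[0,2]$, and $\chi_0\ge1$ on $[1,2]$. By (24),
$$\begin{aligned}\frac12\int_0^2\tilde G\,(|\chi|^2)'&=\int_0^2\tilde G\kappa\,\mathrm{Re}\big[\bar\chi(1-p_\nu)\big]\\&\ge\int_0^2\tilde G\kappa\,\big[\chi_0-\sigma-(2+\sigma)|p_\nu|\big]\ \ge\ G_1\big(1-16\sigma-4\sigma^2\big)\ \ge\ 0 .\end{aligned}$$
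Finally $|\chi(2)|\ge1-\sigma>0$, and $\chi/\chi(2)$ has all the required properties. □
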